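# Is Margin Maximization Optimal for Noiseless Kernel Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Loureiro, Krzakala and Zdeborová conjectured a scaling law for the maximum margin classifier under source and capacity conditions. The conjectured rate stops improving once the target lies in the kernel's Hilbert space. *Is this the best rate that a kernel classifier can achieve?* We prove the conjectured law and show that the answer is no. The plateau is caused by the exponential tail of the training loss. We determine the error exponent of the interpolating limit of gradient descent for every polynomial tail. Tails heavier than $1/u$ improve on the maximum margin by a power of the sample size. A logarithmic tail, applied to the coefficients of a kernel expansion, attains error $n^{-a\min(r,2)/(1+a\min(r,2))}$ without knowing the capacity $a$ or the source $r$. We prove that no kernel method does better. All bounds are for Gaussian features and are sharp up to constants, except for a logarithm at a few boundary parameters.

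## 1 Introduction

The learning curve of a kernel method is usually described by two numbers. The *capacity* $a>1$ is the decay exponent of the kernel's eigenvalues, and the *source* $r>0$ measures the smoothness of the target. For regression the optimal rates are classical (Caponnetto and De Vito, 2007). Much less is known for classification with noiseless labels.

Write
$$\varepsilon_n(s):=n^{-as/(1+as)}.$$
For Gaussian features, Cui et al. (2022) predicted that the maximum margin classifier has error of order $\varepsilon_n(\min\{r,1/2\})$. Their derivation uses asymptotic equations outside the regime where those equations are proved, and they conjectured that this step is valid. They read the plateau at $r=1/2$ as suggesting that all targets of finite kernel norm are equally easy to classify. This leaves open whether the law is correct and whether any method can beat it.

We settle both questions with an idea that Wang, Chatterji, Haque and Hashimoto (2021) introduced for distribution shift. They observed that gradient descent forgets importance weights because of the exponential tail of the loss. With a polynomial tail, every training point keeps a share of the limiting classifier. We show that this property also changes the rate of learning when there is no shift.

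Here is the heuristic. At error level $\tau$, the informative points are the $k=n\tau$ points nearest the true boundary. They determine about $k$ coordinates of the target, which suggests $\tau\approx k^{-ar}$. However, the classifier has the form $\sum_i\lambda_iy_ix_i$, and point $i$ raises its own margin by about $\lambda_ik^{1-a}$ through the remaining coordinates. If this exceeds $\tau$, the point is memorized and no longer locates the boundary.

With an exponential tail, the boundary points carry the whole expansion, and $\lambda_i\approx1/(k\tau)$. With a tail $u^{-\alpha}$, $\alpha<1$, the other points carry most of it, and $\lambda_i\approx1/(k\tau^\alpha)$. The memorization floor therefore drops from $k^{-a/2}$ to $k^{-a/(1+\alpha)}$.

We prove the following rates.

| Method | Test error is of order $\varepsilon_n(s)$ with |
|---|---|
| Maximum margin, or tail $u^{-\alpha}$ with $\alpha\ge1$ | $s=\min\{r,1/2\}$ |
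| Tail $u^{-\alpha}$ with $0<\alpha<1$ | $s=\min\{r,1/(1+\alpha)\}$ |
| Logarithmic tail | $s=\min\{r,1\}$ |
| Logarithmic tail, trained on expansion coefficients | $s=\min\{r,2\}$ |
| Best possible kernel method | $s=\min\{r,2\}$ |

## 2 Related Work

The closest work is that of Cui et al. (2022). The fastest rate they predict is $n^{-a/(2+a)}$, and their prediction for optimally tuned ridge classification is slower. They report that the rigorous bounds of Steinwart and Christmann (2008) give the exponent $\min\{1/2,a/(3+a)\}$, and only for $r>1/2$. They also note that the faster rates of Della Vecchia et al. (2021) need assumptions that fail in this model.

Paccolat et al. (2021) gave a related boundary-layer heuristic for isotropic kernels. Stojanovic et al. (2022) proved that the maximum $\ell_1$-margin classifier does not adapt to sparsity, and attributed this to points near the boundary.

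Exponential tails lead gradient descent to the maximum margin direction (Soudry et al., 2018). Ji et al. (2020) treated general losses, and Wang et al. (2021) identified the limit for polynomial tails. These limits are forms of distance-weighted discrimination (Marron et al., 2007). The logarithmic endpoint is a form of the analytic center machine (Trafalis and Malyscheff, 2002). For the isotropic perceptron, Bouten et al. (1995) predicted that power-law potentials improve on the maximum margin by a constant factor.

In regression, saturation is well known (Li et al., 2023), and coefficient regularization is known to delay it (Guo and Shi, 2019). Our lower bound for kernel methods uses rotation invariance in the manner of Ng (2004).

## 3 Setting

We use the model of Cui et al. Let $\xi$ be a sequence of independent standard Gaussians, and let $\Sigma=\mathrm{diag}(j^{-a})_{j\ge1}$. The feature vector and its label are
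$$x=\Sigma^{1/2}\xi\in\ell^2,\qquad y=\mathrm{sign}(\xi\cdot b^\star),\qquad b^\star_j\propto j^{-1/2-ar},\quad\|b^\star\|=1 .$$
The target $\theta^\star=\Sigma^{-1/2}b^\star$ has finite norm exactly when $r>1/2$.

We observe $n$ independent pairs $(x_i,y_i)$ and put $z_i=y_ix_i$. The $z_i$ are almost surely linearly independent, so the data are separable. A linear classifier $\theta$ has
$$\mathsf{TestError}[\theta]=\Pr[\mathrm{sign}(\theta\cdot x)\ne y]=\tfrac1\pi\angle(\Sigma^{1/2}\theta,b^\star).$$

A *kernel method* is a rule that outputs $\sum_ic_ix_i$, where $c$ is a possibly randomized function of the labels and the Gram matrix $(x_i\cdot x_j)$. The rule may depend on $a$ and $r$.

For $u\ge0$ define
$$\ell_\alpha(u)=(1+u)^{-\alpha}\quad(0<\alpha<\infty),\qquad \ell_0(u)=1/\log(e+u),$$
and extend each loss to $u<0$ by its tangent line at $0$. Let $\ell_\infty$ be the logistic loss.

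**Notation.** We write $\bar\alpha=\min\{\alpha,1\}$. The positive constants $c,C$ may change from line to line. They may depend on $a,r,\alpha$, but not on $n$. *With high probability* means with probability tending to one as $n\to\infty$.

## 4 Theoretical Results

We first identify the classifiers that gradient descent finds. We then determine their test errors and compare them with the best achievable.

### 4.1 Implicit Bias

For $m\in(0,\infty)^n$ define the power means
$$M_\alpha(m)=\Big(\frac1n\sum_im_i^{-\alpha}\Big)^{-1/\alpha},\qquad M_0(m)=\prod_im_i^{1/n},\qquad M_\infty(m)=\min_im_i .$$
Let $\widehat\theta_\alpha$ maximize $M_\alpha(z_1\cdot\theta,\dots,z_n\cdot\theta)$ over unit vectors with positive margins. The maximizer is unique because $M_\alpha$ is concave and homogeneous and the unit ball is strictly convex. Each $\widehat\theta_\alpha$ is a kernel method, and $\widehat\theta_\infty$ is the maximum margin classifier.

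**Proposition 4.1.** *Let the data be separable and $\alpha\in[0,\infty]$. Gradient descent on $\sum_i\ell_\alpha(z_i\cdot\theta)$, started at zero with a sufficiently small constant step, converges in direction to $\widehat\theta_\alpha$.*

The case $\alpha=\infty$ is due to Soudry et al. (2018), and the case $0<\alpha<\infty$ to Wang et al. (2021). Appendix A proves the case $\alpha=0$.

### 4.2 Generalization Analysis

#### 4.2.1 The Scaling Law of Each Tail

**Theorem 4.2.** *Fix $a>1$, $r>0$ and $\alpha\in[0,\infty]$, and let $r_\alpha=\min\{r,1/(1+\bar\alpha)\}$. With high probability,*
$$c\,\varepsilon_n(r_\alpha)\le\mathsf{TestError}[\widehat\theta_\alpha]\le C\,\varepsilon_n(r_\alpha),$$
*subject to two adjustments at boundary parameters:*

- *The upper bound is multiplied by $\log n$ if $(\alpha,r)=(0,1)$, or if $\alpha\ge1$ and $r=1/2$.*
- *The lower bound is divided by $\log n$ if $\alpha=1$ and $r>1/2$.*

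The proof is in Appendix B. It compares $\widehat\theta_\alpha$ with an interpolating classifier built from a ridge approximation of the target. As in Wang et al., the main task is to control the relative influence of the training points. Here we show that the influences stay close to a fixed power of the distance to the true boundary.

The case $\alpha=\infty$ proves the exponent conjectured by Cui et al. for all $a$ and $r$. For every $r>1/2$, every tail with $\alpha<1$ has a strictly better exponent.

#### 4.2.2 Upper Bound for Training the Expansion Coefficients

Let $n'=\lfloor n/2\rfloor$. Use the first $n'$ inputs as centers, and consider the model
$$x\mapsto\frac1{\sqrt{n'}}\sum_{l\le n'}c_l\,(x_l\cdot x).$$
Run gradient descent on $c$, with the loss $\ell_0$, on the next $n'$ labeled points. These points are almost surely separable by the model. Call the limiting classifier $\widehat\theta_{\mathsf{coef}}$. It is a kernel method that uses neither $a$ nor $r$.

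**Theorem 4.3.** *With high probability,*
$$\mathsf{TestError}[\widehat\theta_{\mathsf{coef}}]\le C\,\varepsilon_n(\min\{r,2\}),$$
*with an additional factor $\log n$ if $r=2$.*

The proof is in Appendix C.

#### 4.2.3 Lower Bound for All Methods

**Theorem 4.4.**

1. *For any learning rule, even one that knows $\Sigma$, one can choose for each $n$ the signs of the coordinates of $b^\star$ so that the test error is at least $c\,\varepsilon_n(r)$ with high probability.*
2. *For the target $b^\star$ itself, every kernel method has test error at least $c\,\varepsilon_n(\min\{r,2\})$ with high probability.*

The proof is in Appendix D. Our upper bounds use only that $\sum_{j>m}(b_j^\star)^2\le Cm^{-2ar}$ for all $m$. Over this class of targets, $\widehat\theta_{\mathsf{coef}}$ therefore has the optimal exponent among all rules when $r\le2$. Among kernel methods it has the optimal exponent for every $r$.

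For example, take $a=2$ and $r=3$. The maximum margin classifier has error of order $n^{-1/2}$. Changing only the loss to $\ell_0$ gives $n^{-2/3}$. Training the coefficients gives $n^{-4/5}$, which no kernel method improves.

## 5 Conclusion

The conjectured scaling law for the maximum margin classifier is correct, but its plateau is a property of the loss. Heavier tails spread the classifier over the whole sample and reach the optimal exponent for kernel methods. Our results concern Gaussian features and the limit of training. Non-Gaussian features and finite training times remain open.

## A Proof of Proposition 4.1

Let $\alpha=0$ and work in the span of the data. Let $\theta_R$ minimize the loss over the ball of radius $R$. Theorem 1 of Ji et al. (2020) applies to a convex, smooth loss that decreases strictly to zero, with unattained infimum and small enough step. It states that if $\theta_R/R$ converges as $R\to\infty$, then the normalized gradient descent iterates have the same limit.

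Put $m_i=z_i\cdot\theta_R$ and $\lambda_i=-\ell_0'(m_i)$. The minimal loss tends to zero, so every $m_i\to\infty$. Optimality gives
$$\theta_R/R=\sum_i\lambda_iz_i\Big/\Big\|\sum_i\lambda_iz_i\Big\|.$$
Let $\gamma>0$ be the maximum margin, and let $i_0$ index the smallest $m_i$. The function $-u\ell_0'(u)$ is eventually decreasing, so for large $R$,
$$\gamma\lambda_{i_0}\le\Big\|\sum_i\lambda_iz_i\Big\|=\frac1R\sum_i\lambda_im_i\le\frac nR\lambda_{i_0}m_{i_0}.$$
Thus all margins are of order $R$, and $\lambda_i=(1+o(1))/(m_i\log^2R)$.

Every limit point $\theta$ of $\theta_R/R$ therefore has positive margins and is a positive multiple of $\sum_iz_i/(z_i\cdot\theta)$. This is the optimality condition that characterizes $\widehat\theta_0$. ∎

## B Proof of Theorem 4.2

We use three standard facts about a matrix $G$ of independent standard Gaussians (Gordon, 1988; Vershynin, 2018). Their trace-class versions follow by truncation.

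- **Concentration.** A $K$-Lipschitz function of $G$ exceeds its mean by $Kz$ with probability at most $e^{-z^2/2}$.
- **Chevet–Gordon.** $\mathbb E\|A_1GA_2\|\le\|A_1\|_F\|A_2\|+\|A_1\|\|A_2\|_F$.
- **Escape through a mesh.** Let $G$ be $m\times n$, let $\mathcal T$ be a set of unit vectors, and let $\mathsf w(\mathcal T)=\mathbb E\sup_{\lambda\in\mathcal T}\gamma\cdot\lambda$ with $\gamma\sim\mathsf N(0,I_n)$. With probability at least $1-e^{-z^2/2}$, we have $\inf_{\mathcal T}\|G\lambda\|\ge\sqrt{m-1}-\mathsf w(\mathcal T)-z$.

For a positive vector $t$, put $q_i(t)=t_i^{-1-\alpha}/\sum_jt_j^{-\alpha}$, taking the limit when $\alpha=\infty$. Then $\sum_iq_i(t)t_i=1$. Concavity and homogeneity give, for all positive $m$,
$$M_\alpha(m)\le M_\alpha(t)\sum_iq_i(t)m_i. \tag{1}$$

### B.1 An upper bound for a general covariance

Let $S$ be a positive semidefinite trace-class operator with eigenvalues $s_1\ge s_2\ge\cdots$. Let $H=S^{1/2}\ell^2$, with norm $\|b\|_H=\min\{\|\theta\|:S^{1/2}\theta=b\}$. For $b\in H$ write
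$$m_i(b)=y_i\,\xi_i\cdot b,\qquad\mathcal M(b)=M_\alpha(m(b)).$$
Let $\widehat b$ maximize $\mathcal M(b)/\|b\|_H$ among vectors with positive margins. When $S=\Sigma$, it is a positive multiple of $\Sigma^{1/2}\widehat\theta_\alpha$.

For $\mu>0$ define
$$\Gamma=S(S+\mu)^{-1},\qquad b_\mu=\Gamma b^\star,\qquad\|v\|_\mu^2=\|v\|^2+\mu\|v\|_H^2.$$
The unit ball of $\|\cdot\|_\mu$ is the image of the unit ball of $\ell^2$ under $\Gamma^{1/2}$. In an eigenbasis of $S$ one checks that
$$\mu\langle b_\mu,v\rangle_H=\langle b^\star-b_\mu,v\rangle\qquad(v\in H). \tag{2}$$

**Proposition B.1.** *Fix $\alpha$ and $A\ge1$. Let $k=k_n$ be integers with $k\to\infty$ and $\tau:=k/n\to0$. Suppose that $S$, $\mu$ and the unit vector $b^\star$, which may depend on $n$, satisfy:*

- *(A1) $\operatorname{tr}\Gamma\le Ak$;*
- *(A2) $s_j\ge\mu(k/j)^A/A$ for $k\le j\le n/A$;*
- *(A3) $\|b^\star-b_\mu\|\le A\tau$;*
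- *(A4) $\mu\|b_\mu\|_H^2\le A\tau^{1+\bar\alpha}$.*

*Then $\angle(\widehat b,b^\star)\le C\tau$ with high probability. The constant depends only on $\alpha$ and $A$, and the probability bound is uniform over $S,\mu,b^\star$.*

Let $g_i=|\xi_i\cdot b^\star|$. Let $\Pi$ be the projection onto the orthogonal complement of $b^\star$, and let $V=\{v\in H:\langle v,b^\star\rangle=0\}$. By Gaussian symmetry,
$$m_i(b)=g_i\langle b,b^\star\rangle+\omega_i\cdot\Pi b,$$
where the $\omega_i$ are independent standard Gaussian sequences, independent of $g$.

In particular $m_i(b_\mu)=\beta g_i+h_i$, where $\beta=\langle b_\mu,b^\star\rangle\in[1-A\tau,1]$. The $h_i$ are independent centered Gaussians of variance at most $A^2\tau^2$, independent of $g$. We take $n$ large enough that $\beta\ge3/4$.

Let $T\ge1$ be a constant to be chosen later. Until then, no constant depends on $T$. Define
$$t_i=\max\{1,g_i/\tau\},\qquad I_T=\{i:t_i\le T\},\qquad\bar p_i=t_i^{-1-\alpha},\qquad\chi_i=\Big(1+\frac{|h_i|}\tau-\frac{t_i}8\Big)_+ .$$
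For $\alpha=\infty$ read $\bar p=\mathbf 1_{I_1}$. Let $L=\log n$ if $\alpha=1$, and $L=1$ otherwise.

**Lemma B.2.** *With high probability, all of the following hold.*

- *(E.1) $|I_1|\ge k/2$, $|I_T|\ge Tk/2$ and $\sum_it_i^{-3/2}\le Ck$. For finite $\alpha$, also $cn\tau^{\bar\alpha}\le\sum_it_i^{-\alpha}\le CLn\tau^{\bar\alpha}$.*
- *(E.2) $\|\chi\|^2\le Ck$ and $\sum_it_i^{-3/2}(m_i(b_\mu)/\tau-t_i)^2\le Ck$.*
- *(E.3) For each $q\in\{\bar p,\ q(t),\ q(t\vee T),\ \mathbf 1_{I_T}/|I_T|\}$ and all $v\in V$,*
$$\Big|\sum_iq_im_i(v)\Big|\le C\sqrt k\,\|q\|\|v\|_\mu,\qquad\Big|\sum_iq_ih_i\Big|\le C\sqrt k\,\|q\|\tau .$$
- *(E.4) For all $v\in V$, $\sum_it_i^{-3/2}m_i(v)^2\le Ck\|v\|_\mu^2$.*
- *(E.5) For all $v\in V$, $\ |I_T|^{-1}\sum_{i\in I_T}(-m_i(v))_+\ge\|v\|/\sqrt{2\pi}-CT^{-1/2}\|v\|_\mu$.*

*Proof.* The density of $g_i$ is $\sqrt{2/\pi}\,e^{-g^2/2}$. Hence $\Pr[t_i\le T]=(\sqrt{2/\pi}+o(1))T\tau$. Also $\mathbb Et_i^{-p}$ is of order $\tau^{\min\{p,1\}}$, with an extra factor $\log(1/\tau)$ if $p=1$. The sums in (E.1) have independent terms in $[0,1]$ and diverging means, so Chebyshev's inequality proves (E.1).

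For (E.2), note that $|m_i(b_\mu)/\tau-t_i|\le1+Ag_i+|h_i|/\tau$. Gaussian tails show that the terms of both sums have first and second moments at most $C\tau$. Chebyshev's inequality applies again.

Now condition on $g$. The sequence $\sum_iq_i\omega_i$ has the law of $\|q\|\omega_1$, and
$$\sup_{\|v\|_\mu\le1}\omega_1\cdot v=\|\Gamma^{1/2}\omega_1\|.$$
By (A1) and concentration this is at most $C\sqrt k$. The sum $\sum_iq_ih_i$ is Gaussian with variance at most $A^2\tau^2\|q\|^2$. This proves (E.3).

For (E.4), apply Chevet–Gordon and concentration with $A_1=\mathrm{diag}(t_i^{-3/4})$ and $A_2=\Gamma^{1/2}$. Both have operator norm at most $1$ and Frobenius norm at most $C\sqrt k$.

For (E.5), consider
$$\sup_{\|v\|_\mu\le1}\sum_{i\in I_T}\Big(\frac{\|v\|}{\sqrt{2\pi}}-(-\omega_i\cdot v)_+\Big).$$
Its terms are centered. Symmetrization and contraction bound its mean by $2\sqrt{|I_T|\operatorname{tr}\Gamma}$. It is $\sqrt{|I_T|}$-Lipschitz, so it is at most $C\sqrt{|I_T|k}$ with high probability. Divide by $|I_T|\ge Tk/2$. ∎

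The next lemma shows that a combination of points concentrated near the boundary cannot cancel in many directions. For $B\ge1$ let
$$\mathcal T_B=\Big\{\lambda\in\mathbb R^n:\ \|\lambda\|=1,\ \ \sum_it_i^{1/4}\Big|\lambda_i-\kappa\frac{\bar p_i}{\|\bar p\|}\Big|\le B\sqrt k\ \text{ for some }\kappa\in[0,B]\Big\}.$$

**Lemma B.3.** *For each $B$ there is an integer $D$ with the following property. If $F\subset V$ is a nonrandom subspace of finite dimension at least $Dk-2$, then with high probability*
$$\max_{w\in F,\ \|w\|=1}\sum_i\lambda_im_i(w)\ge\sqrt k\qquad\text{for all }\lambda\in\mathcal T_B .$$

*Proof.* Condition on $g$ satisfying (E.1). For $\lambda\in\mathcal T_B$, the vector $\lambda-\kappa\bar p/\|\bar p\|$ has norm at most $1+B$. Therefore
$$\gamma\cdot\lambda\le B\frac{|\gamma\cdot\bar p|}{\|\bar p\|}+(1+B)\Big(\sum_i(|\gamma_i|-t_i^{1/4})_+^2\Big)^{1/2}+B\sqrt k .$$
Since $\mathbb E(|\gamma_i|-t_i^{1/4})_+^2\le Ct_i^{-3/2}$, we get $\mathsf w(\mathcal T_B)\le CB\sqrt k$. The projections of the $\omega_i$ onto $F$ form a standard Gaussian matrix. Apply the escape theorem with $z=\sqrt k$ and $D$ large. ∎

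We now construct a classifier to compare with $\widehat b$.

**Lemma B.4.** *With high probability there is $u=b_\mu+u'$ with $u'\in V$, $\|u'\|_\mu\le C\tau$, and $m_i(u)\ge\tau t_i/2$ for all $i$.*

*Proof.* We need $m_i(u')\ge d_i$, where $d_i=\tau t_i/2-m_i(b_\mu)$. Since $g_i\ge\tau(t_i-1)$ and $\beta\ge3/4$,
$$d_i\le\tau(\chi_i-t_i/8).$$
Suppose that $\lambda\ge0$ is a unit vector with $\lambda\cdot d>0$. By (E.2),
$$\sum_it_i\lambda_i\le8\|\chi\|\le C\sqrt k\qquad\text{and}\qquad\lambda\cdot d\le C\tau\sqrt k.$$
The first inequality puts $\lambda$ in $\mathcal T_B$ for a constant $B$, with $\kappa=0$.

Let $F$ be the intersection of $V$ with the span of the top $Dk$ eigenvectors of $S$. Lemma B.3 now gives, for every $\lambda\ge0$,
$$\lambda\cdot d\le\max_{w\in F,\ \|w\|\le C\tau}\sum_i\lambda_im_i(w).$$
By the minimax theorem, a single $u'$ in this ball satisfies $m_i(u')\ge d_i$ for all $i$. Finally, (A2) gives $\mu\|u'\|_H^2\le\mu\|u'\|^2/s_{Dk}\le C\tau^2$. ∎

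Following the terminology of Wang et al., call the sample a *good run* if the conclusions of Lemmas B.2 and B.4 hold. We record four consequences. By (2), (A3) and (A4),
$$\mu\|u\|_H^2\le C\tau^{1+\bar\alpha},\qquad|\mu\langle u,v\rangle_H|\le C\tau\|v\|_\mu . \tag{3}$$
By (E.2) and (E.4), the rescaled margins $\rho=m(u)/\tau$ satisfy
$$\sum_it_i^{-3/2}(\rho_i-t_i)^2\le Ck. \tag{4}$$
For each $q$ in (E.3),
$$\sum_iq_im_i(u)\le\tau\sum_iq_it_i+C\tau\sqrt k\,\|q\|. \tag{5}$$
Lastly, the entries of $q(t\vee T)$ are at most $1/(T|I_T|)$ and sum to at most $1/T$. The same holds with $T=1$. Hence
$$\sqrt k\,\|q(t\vee T)\|\le\sqrt2\,T^{-3/2},\qquad\sqrt k\,\|q(t)\|\le\sqrt2. \tag{6}$$

The last lemma turns control of the margins into control of the influence of each point.

**Lemma B.5.** *Let $\alpha<\infty$, let $\rho$ be a positive vector satisfying (4), and put $p_i=\rho_i^{-1-\alpha}$ and $J=\{i:\rho_i<t_i/2\}$. Then*
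$$\sum_{i\in J}t_i^{1/2}\le Ck,\qquad\sum_{i\notin J}t_i^{5/2}(p_i-\bar p_i)^2\le Ck .$$

*Proof.* On $J$ we have $t_i^{1/2}\le4t_i^{-3/2}(\rho_i-t_i)^2$. Off $J$, the mean value theorem gives $|p_i-\bar p_i|\le Ct_i^{-2}|\rho_i-t_i|$. Both claims follow from (4). ∎

*Proof of Proposition B.1.* Assume a good run. Consider the set
$$\mathcal C=\Big\{b\in H:\ m(b)>0,\ \ \frac{\|b\|_H}{\|u\|_H}\le\frac{\mathcal M(b)}{\mathcal M(u)}\Big\}.$$
It is convex, is closed under positive scaling, and contains $u$ and $\widehat b$. Take $b\in\mathcal C$ with $\langle b,b^\star\rangle>0$, and scale it so that $b=u+v$ with $v\in V$. We bound the two parts of $\|v\|_\mu$ separately.

Positivity of the margins gives $(-m_i(v))_+\le m_i(u)$. Average over $I_T$ and use (E.5) and (5) to get
$$\|v\|\le CT\tau+CT^{-1/2}\|v\|_\mu. \tag{7}$$
We claim that also
$$\sqrt\mu\,\|v\|_H\le CT\tau+CT^{-1/2}\|v\|_\mu. \tag{8}$$

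**Case 1 ($\alpha\ge1$).** By (1), (5), (6) and (E.3),
$$\mathcal M(b)\le M_\alpha(t\vee T)\,\big(C\tau+CT^{-3/2}\|v\|_\mu\big).$$
Also $\mathcal M(u)\ge\frac\tau2M_\alpha(t)\ge\frac\tau{2T}M_\alpha(t\vee T)$, and $\sqrt\mu\|u\|_H\le C\tau$ by (3). Since $b\in\mathcal C$,
$$\sqrt\mu\,\|b\|_H\le CT\tau+CT^{-1/2}\|v\|_\mu.$$
The triangle inequality gives (8).

**Case 2 ($\alpha<1$).** Apply Lemma B.5 to $\rho=m(u)/\tau$, for which $J$ is empty. Since $\|\bar p\|\le C\sqrt k$, (E.3), (E.4) and Cauchy–Schwarz give
$$\Big|\sum_ip_im_i(v)\Big|\le\Big|\sum_i\bar p_im_i(v)\Big|+\Big(\sum_it_i^{3/2}(p_i-\bar p_i)^2\Big)^{1/2}\Big(\sum_it_i^{-3/2}m_i(v)^2\Big)^{1/2}\le Ck\|v\|_\mu .$$
By (1), (5) and (6), $M_\alpha(\rho)\le CM_\alpha(t)$. Hence $\sum_i\rho_i^{-\alpha}\ge cn\tau^\alpha$ by (E.1). Applying (1) at the point $m(u)$ yields
$$\frac{\|u+v\|_H}{\|u\|_H}\le\frac{\mathcal M(b)}{\mathcal M(u)}\le1+\frac{\sum_ip_im_i(v)}{\tau\sum_i\rho_i^{-\alpha}}\le1+C\tau^{-\alpha}\|v\|_\mu .$$
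Square this, multiply by $\mu\|u\|_H^2$, and use (3):
$$\mu\|v\|_H^2\le C\tau\|v\|_\mu+C\tau^{1-\alpha}\|v\|_\mu^2 .$$
Since $\tau^{1-\alpha}\to0$ and $\sqrt{\tau z}\le\sqrt T\tau+z/\sqrt T$, this implies (8) for large $n$.

Add (7) and (8), and fix $T$ large enough to absorb the last terms. We obtain $\|v\|_\mu\le C\tau$. With (A3) and Lemma B.4, this gives $\|b-b^\star\|\le C\tau$.

So no vector in $\mathcal C$ makes an angle in $(C\tau,\pi/2)$ with $b^\star$. The angle is continuous along the segment from $u$ to $\widehat b$, and is at most $C\tau$ at $u$. It is therefore at most $C\tau$ at $\widehat b$. In particular, after scaling,
$$\widehat b=u+v,\qquad v\in V,\qquad\|v\|_\mu\le C\tau. \tag{9}$$
∎

### B.2 The upper bound in Theorem 4.2

Summing the bound $\sum_{j>m}(b_j^\star)^2\le Cm^{-2ar}$ over dyadic blocks gives, for fixed $s>0$,
$$\sum_j(b_j^\star)^2\min\{1,(j/k)^{2as}\}\le Ck^{-2a\min\{r,s\}}, \tag{10}$$
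with an extra factor $\log k$ if $r=s$.

Take $S=\Sigma$, $k=\lceil n^{1/(1+ar_\alpha)}\rceil$ and $\mu=k^{-a}$. Then $\tau\asymp k^{-ar_\alpha}\asymp\varepsilon_n(r_\alpha)$. We check the four conditions.

- (A1) holds because $\operatorname{tr}\Gamma\le k+k^a\sum_{j>k}j^{-a}\le Ck$.
- (A2) holds because $s_j=\mu(k/j)^a$.
- (A3) follows from (10) with $s=1$, since $r_\alpha\le\min\{r,1\}$.
- (A4) follows from (10) with $s=1/2$, since $(1+\bar\alpha)r_\alpha\le\min\{2r,1\}$.

The logarithm in (10) matters only if the corresponding inequality between exponents is an equality. This happens exactly for $(\alpha,r)=(0,1)$ and for $\alpha\ge1$, $r=1/2$. In those cases, multiply $k$ by $\lceil\log n\rceil$. Proposition B.1 gives the upper bound.

### B.3 The lower bound in Theorem 4.2

If $r\le1/(1+\bar\alpha)$, the bound follows from Theorem 4.4, which is proved independently in Appendix D. So assume $r>1/(1+\bar\alpha)$ and keep the parameters of B.2. Then $\mu=k^{-a}\asymp\tau^{1+\bar\alpha}$.

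Scale $\widehat b$ as in (9), and now let $\rho=m(\widehat b)/\tau$. By (9) and (E.4), this $\rho$ also satisfies (4). In particular, at least $k/4$ indices in $I_1$ have $\rho_i\le C$.

We have $\|\widehat b\|_H\ge\|\widehat b\|\ge3/4$, and $\|u\|_H\le C$ by (3). Optimality of $\widehat b$ therefore gives $\mathcal M(\widehat b)\ge c\,\mathcal M(u)$, so
$$M_\alpha(\rho)\ge cM_\alpha(t). \tag{11}$$
The first-order condition for $\widehat b$ provides $\lambda\ge0$ with
$$\langle\widehat b,w\rangle_H=\sum_i\lambda_im_i(w)\qquad(w\in H). \tag{12}$$
We claim that for a constant $B$,
$$\lambda/\|\lambda\|\in\mathcal T_B\qquad\text{and}\qquad\|\lambda\|\ge\frac c{L\sqrt k\,\tau^{\bar\alpha}} . \tag{13}$$

**Case 1 ($\alpha<\infty$).** Here $\lambda=\nu p$, with $p_i=\rho_i^{-1-\alpha}$ and
$$\nu=\frac{\|\widehat b\|_H^2}{\tau\sum_i\rho_i^{-\alpha}}\ge\frac c{Lk\tau^{\bar\alpha}},$$
by (11) and (E.1). Since $k/4$ indices have $\rho_i\le C$, we get $\|p\|\ge c\sqrt k\ge c\|\bar p\|$. This proves the second part of (13).

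On $J$ we have $0\le\bar p_i\le p_i$. Lemma B.5 and Cauchy–Schwarz give
$$\sum_it_i^{1/4}|p_i-\bar p_i|\le\|p\|\Big(\sum_{i\in J}t_i^{1/2}\Big)^{1/2}+\Big(\sum_it_i^{-2}\Big)^{1/2}\sqrt{Ck}\le C\sqrt k\,\|p\| .$$
This proves the first part, with $\kappa=\|\bar p\|/\|p\|$.

**Case 2 ($\alpha=\infty$).** Now $\lambda$ is supported on the indices where $\rho_i$ is minimal, and there $\rho_i\le C$. Each such index has $t_i\le2C$ or $\rho_i<t_i/2$. By (E.1) and (4), the sum of $t_i^{1/2}$ over the support is at most $Ck$. Hence
$$\sum_i\lambda_i\le\sum_it_i^{1/4}\lambda_i\le C\sqrt k\,\|\lambda\|.$$
Taking $w=\widehat b$ in (12) shows that $\sum_i\lambda_i\ge c/\tau$. Both parts of (13) follow, with $\kappa=0$.

To finish, let $F$ consist of the vectors $w$ supported on the first $Dk$ coordinates with
$$\sum_jw_jb_j^\star=\sum_jj^aw_jb_j^\star=0.$$
By Lemma B.3, (12) and (13), some unit vector $w\in F$ satisfies
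$$\frac c{L\tau^{\bar\alpha}}\le\langle\widehat b,w\rangle_H=\sum_{j\le Dk}j^aw_j(\Pi\widehat b)_j\le(Dk)^a\,\|\Pi\widehat b\| .$$
Thus $\|\Pi\widehat b\|\ge c\tau/L$. Since $\|\widehat b\|\le2$, the test error is at least $c\tau/L$. ∎

## C Proof of Theorem 4.3

Write $n$ for $n'$, which changes only constants. Let $\Sigma^{1/2}\xi_l'$ be the centers, and define the infinite matrix $W=\frac1n\sum_l\xi_l'\xi_l'^\top$.

The coefficient vector $c$ corresponds to $b=n^{-1/2}\sum_lc_l\Sigma\xi_l'$. For the finite-rank operator $S=\Sigma W\Sigma$ we have $\|c\|=\|b\|_H$. By Proposition 4.1, $\widehat\theta_{\mathsf{coef}}$ corresponds to $\widehat b$ for this $S$ and $\alpha=0$.

The centers are independent of the training points. It therefore suffices to verify (A1)–(A4) with high probability. Take
$$k=\lceil n^{1/(1+a\min\{r,2\})}\rceil,\qquad\mu=k^{-2a},$$
with $k$ multiplied by $\lceil\log n\rceil$ if $r=2$.

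Let $W_m$ be the leading $m\times m$ block of $W$. For $m\le n$, the singular values of an $n\times m$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt m+z)$ with probability at least $1-2e^{-z^2/2}$ (Vershynin, 2018). So with high probability,
$$\|W_k-I\|\le C\sqrt\tau\qquad\text{and}\qquad W_m\succeq I/2\ \text{ for all }m\le n/100.$$

**(A1).** Since $\Gamma\preceq I$ and $\Gamma\preceq S/\mu$,
$$\operatorname{tr}\Gamma\le k+\mu^{-1}\sum_{j>k}j^{-2a}W_{jj}\le Ck,$$
by Chebyshev's inequality.

**(A2).** Interlacing gives $s_j\ge j^{-2a}/2=\mu(k/j)^{2a}/2$ for $j\le n/100$.

**(A3).** By (10) with $s=2$,
$$\|b^\star_{>k}\|+\mu\|\Sigma^{-2}b^\star_{\le k}\|\le C\tau.$$
Put $\psi=\Sigma^{-1}b^\star_{\le k}$. Cauchy–Schwarz gives $\|\psi\|^2\le\|\Sigma^{-2}b^\star_{\le k}\|$, so $k^{-a}\|\psi\|\le C\sqrt\tau$.

Let $\psi'=W_k^{-1}\psi$ and $w=\Sigma^{-1}\psi'$, both supported on the first $k$ coordinates. Since $\|\psi'-\psi\|\le C\sqrt\tau\|\psi\|$,
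$$\mu\|w\|\le\mu\|\Sigma^{-2}b^\star_{\le k}\|+k^{-a}\|\psi'-\psi\|\le C\tau .$$

The vector $Sw=\Sigma W\psi'$ agrees with $b^\star$ in its first $k$ coordinates. Condition on the first $k$ coordinates of the centers. The entries $(W\psi')_j$ for $j>k$ are then independent centered Gaussians of variance $\psi'^\top W_k\psi'/n\le C\|\psi\|^2/n$. By Chebyshev's inequality, with high probability
$$\|b^\star-Sw\|\le\|b^\star_{>k}\|+Ck^{-a}\sqrt\tau\,\|\psi\|\le C\tau .$$
It follows that
$$\|b^\star-b_\mu\|=\|\mu(S+\mu)^{-1}b^\star\|\le\mu\|w\|+\|b^\star-Sw\|\le C\tau .$$

**(A4).** By (2) and (A3), $\mu\|b_\mu\|_H^2=\langle b^\star-b_\mu,b_\mu\rangle\le C\tau$. This is the required bound because $\alpha=0$.

Proposition B.1 completes the proof. ∎

## D Proof of Theorem 4.4

Both parts use a standard change of measure, together with a bound on the information in one label.

**Lemma D.1.** *Let $P_\sigma$, $\sigma\in\{\pm1\}^k$, and $Q$ be laws of one observation. Suppose that $\log(dP_\sigma/dQ)\le Y_\sigma$, where $\mathbb EY_\sigma$ and $\mathbb EY_\sigma^2$ are at most $k/(32n)$ under $P_\sigma$. Let $\sigma$ be uniform. Then any estimator based on $n$ observations recovers at least $3k/4$ coordinates of $\sigma$ with probability at most $32/k+e^{-k/16}$.*

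*Proof.* By Chebyshev's inequality, the log-likelihood ratio of the sample exceeds $k/16$ with probability at most $32/k$. Under $Q$ the sample is independent of $\sigma$, so Hoeffding's inequality bounds the success probability by $e^{-k/8}$. Changing measure on the event that the ratio is at most $e^{k/16}$ proves the claim. ∎

For the labels, fix a linear score $f_0$ and $\eta\le1/2$, and set
$$Q(y\mid x)=(1+e^{-yf_0(x)/\eta})^{-1}.$$
Suppose that under $P_\sigma$ we have $y=\mathrm{sign}(G)$, where $G\sim\mathsf N(0,1)$ is linear in $x$ and $\mathbb E(f_0-G)^2\le\eta^2$. The label contributes at most $Y^{\rm lab}:=e^{-yf_0/\eta}$ to the log-likelihood ratio.

Write $f_0=\beta G+h$, where $\beta\ge1/2$ and $h$ is an independent Gaussian of variance at most $\eta^2$. Then $Y^{\rm lab}\le e^{-|G|/(2\eta)}e^{|h|/\eta}$, so
$$\mathbb EY^{\rm lab}\le C\eta,\qquad\mathbb E(Y^{\rm lab})^2\le C\eta . \tag{14}$$

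Below, $\mathcal B=\{k+1,\dots,2k\}$, and $x\sim\mathsf N(0,\Sigma)$ under $Q$.

*Proof of Part 1.* Let $k=\lceil Kn^{1/(1+ar)}\rceil$ for a large constant $K$. Let $b^\sigma$ be $b^\star$ with the signs $\sigma$ on $\mathcal B$. Take
$$f_0=\sum_{j\notin\mathcal B}\xi_jb_j^\star,\qquad\eta=\|b^\star_{\mathcal B}\|\le CK^{-1-ar}k/n .$$
The law of $x$ does not depend on $\sigma$. By (14), Lemma D.1 applies when $K$ is large.

Given the output of the rule, choose the $\widehat\sigma$ whose halfspace disagrees with it least. If the rule has error $\delta$, then $\|b^{\widehat\sigma}-b^\sigma\|\le2\pi\delta$. Each wrong sign contributes at least $(b^\star_{2k})^2\ge ck^{-1-2ar}$ to the squared distance. So $\delta\le ck^{-ar}$, with $c$ small, recovers $3k/4$ signs.

This event has vanishing probability on average over $\sigma$, and hence for some $\sigma$. Since $k^{-ar}\asymp\varepsilon_n(r)$, Part 1 follows.

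*Proof of Part 2.* If every input is transformed by an orthogonal map $U$, the output of a kernel method is transformed by $U$. Coordinate sign changes are orthogonal and preserve $\mathsf N(0,\Sigma)$. So the error of a kernel method has the same law for every $b^\sigma$, and Part 1 gives the claim for $r\le2$.

Let $r>2$. Put $k=\lceil n^{1/(1+2a)}\rceil$, so that $\tau=k/n\asymp k^{-2a}\asymp\varepsilon_n(2)$. For a small constant $\epsilon$, define
$$\phi=\epsilon\tau k^{a/2},\qquad w_\sigma=k^{-1/2}\sum_{j\in\mathcal B}\sigma_je_j .$$
Let $U_\sigma$ rotate $e_1$ toward $w_\sigma$ by the angle $\phi$ and fix the orthogonal complement of that plane. Let $P_\sigma$ be the law of $(U_\sigma x,y)$.

*Information in the inputs.* On the first $2k$ coordinates let $N=\Sigma^{-1/2}U_\sigma\Sigma^{1/2}$. The input contributes $\frac12(\|N\xi\|^2-\|\xi\|^2)$ to the log-likelihood ratio. The matrix $N-I$ has rank at most two and norm at most $(2k)^{a/2}\phi\le C\epsilon\sqrt\tau$, and $\det N=1$.

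Thus $N^\top N$ has at most four eigenvalues $\nu_l\ne1$, each within $C\epsilon\sqrt\tau$ of $1$. Their product is one, so
$$\sum_l(\nu_l-1)=\sum_l(\nu_l-1-\log\nu_l)\le C\epsilon^2\tau .$$
The input's contribution therefore has first and second moments at most $C\epsilon^2\tau$.

*Information in the labels.* Take $f_0(x')=\theta^\star\cdot x'$. Under $P_\sigma$ we have $f_0-G=(U_\sigma^\top\theta^\star-\theta^\star)\cdot x$. Since $\|\theta^\star_{\mathcal B}\|\le Ck^{a/2-ar}\le Ck^{-a/2}$, its standard deviation is at most
$$C\big(\phi^2+\phi\|\theta^\star_{\mathcal B}\|+\phi k^{-a/2}\big)\le C\epsilon\tau=:\eta .$$
By (14), Lemma D.1 applies once $\epsilon$ is small.

*Decoding.* Suppose that the output $\widehat\theta$ on the original sample has error at most $c_0\tau$. Scale it so that $\|\Sigma^{1/2}\widehat\theta\|=1$. On the first $2k$ coordinates it is then within $\pi c_0\tau(2k)^{a/2}\le C(c_0/\epsilon)\phi$ of $\theta^\star$.

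On the rotated sample the output is $\widetilde\theta=U_\sigma\widehat\theta$. Since $U_\sigma\theta^\star=\theta^\star+\phi\theta_1^\star w_\sigma+o(\phi)$ in norm,
$$\Big\|\frac{\widetilde\theta_{\mathcal B}}{\widetilde\theta_1}-\frac{\theta^\star_{\mathcal B}}{\theta^\star_1}-\phi w_\sigma\Big\|\le\big(Cc_0/\epsilon+o(1)\big)\phi\le\phi/2$$
for small $c_0$ and large $n$. The signs of $\widetilde\theta_{\mathcal B}/\widetilde\theta_1-\theta^\star_{\mathcal B}/\theta^\star_1$ can be computed from the rotated sample, and they agree with $\sigma$ in at least $3k/4$ places. By Lemma D.1, the probability that $\widehat\theta$ has error at most $c_0\tau$ tends to zero. ∎
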